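# CuCoDL: Fewer Communication Rounds in Distributed Learning with Cutting Planes and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning, $n$ clients minimize the average of their losses by sending compressed messages to a server. For unbiased compressors with variance $\omega$ and functions with condition number $\kappa$, LoCoDL needs $\tilde O\big((1+\sqrt\omega+\omega/\sqrt n)\sqrt\kappa+\omega+\omega^2/n\big)$ rounds, and ADIANA needs $\tilde O\big(\sqrt\kappa+\omega+\omega\sqrt{\kappa/n}\big)$. We introduce CuCoDL, which applies to the same functions and compressors and converges linearly in

$$\tilde O\Big(D+\omega+\omega\min\big\{D,\sqrt{\kappa/n}\big\}\Big)$$

rounds. In dimension $d$, one can always take $D=\min\{d,\lceil\sqrt\kappa\rceil\}$. For logistic regression with bounded features, one can take $D=O(\kappa^{1/3})$ in every dimension. Up to logarithms, the bound is never worse than those of LoCoDL, ADIANA and cutting-plane methods, and it can be as small as the square root of the best of them.

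## 1 Introduction

In federated learning, slow links limit what a client can send in one round. Compression makes the messages fit, but its errors increase the number of rounds.

Condat, Maranjyan and Richtárik (2025) combined local training with arbitrary unbiased compression in their algorithm LoCoDL, and proved an accelerated linear rate. We improve that rate, and also the better rate of ADIANA. Our algorithm, CuCoDL, uses compressed gradients to cut a region around the solution.

### 1.1 Problem and Motivation

A server and $n\ge1$ clients want to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+g(x),\tag{1}$$

where $d\ge2$. Client $i$ can evaluate $f_i$, $g$ and their gradients. No similarity between the functions is assumed.

**Assumption 1.1** (strongly convex functions). Each of $f_1,\dots,f_n,g$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

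We write $\kappa=L/\mu$, $\phi_i=(f_i+g)/2$ and $F=\frac1n\sum_i\phi_i$. These functions are again $L$-smooth and $\mu$-strongly convex. The solution $x^\star$ of (1) minimizes $F$, with value $F^\star$.

Our rate depends on one more quantity. Let $\mathbf L$ be a symmetric matrix with $\mu I\preceq\mathbf L\preceq LI$ and

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf L}^2\qquad\text{for all }x,y,\tag{2}$$

where $\|a\|_{\mathbf L}^2=a^\top\mathbf La$. An **effective dimension** is a positive integer $D\le\min\{d,\lceil\sqrt\kappa\rceil\}$ such that $\mathbf L$ has at most $D$ eigenvalues larger than $\mu D^2$. The algorithm uses $D$, but it does not need $\mathbf L$.

- *The general case.* With $\mathbf L=LI$, the value $D=\min\{d,\lceil\sqrt\kappa\rceil\}$ is valid. So (2) adds nothing to Assumption 1.1.
- *Bounded trace.* If $\operatorname{tr}(\mathbf L-\mu I)\le L$ and $D\ge2$, at most $\kappa/(D^2-1)$ eigenvalues exceed $\mu D^2$. Hence some $D\le\lceil\kappa^{1/3}\rceil+1$ is valid.
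- *Logistic regression.* In the problem used to test LoCoDL, one can take $\mathbf L=\mu I+\Sigma/8$, where $\Sigma$ is the second-moment matrix of the pooled features. If the features have norm at most $r$ and $L=\mu+r^2/4$, the trace condition holds.

Following Condat et al. (2025), we count **uplink communication** only.

### 1.2 State of the Art

In this section, the compressors of different clients are independent, and $\tilde O$ hides logarithmic factors.

**Compression.** DIANA (Mishchenko et al., 2019) compresses the difference between a gradient and a control variate. Its accelerated version ADIANA (Li et al., 2020) needs $\tilde O(\sqrt\kappa+\omega+\omega\sqrt{\kappa/n})$ rounds (He et al., 2023a). He et al. also prove a matching lower bound for linear-span algorithms when the dimension is unrestricted. That bound does not settle the complexity for a given dimension or spectrum.

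**Local training.** Scaffnew (Mishchenko et al., 2022) obtains acceleration from local steps. LoCoDL adds arbitrary unbiased compression, and BiCoLoR (Condat et al., 2026) adds downlink compression. Their round bounds do not improve on ADIANA's.

**Cutting planes.** The center-of-gravity method needs $\tilde O(d)$ gradients. Its distributed versions send $\tilde O(d^2)$ bits per client (Tsitsiklis & Luo, 1987; see also Ghadiri et al., 2024). Repeatedly compressing the residual transmits an accurate gradient in $\tilde O(1+\omega)$ rounds (Huang et al., 2022), which gives $\tilde O((1+\omega)d)$ rounds in total.

The closest technique to ours is that of Marsden et al. (2025), who show that cutting-plane methods tolerate isotropic gradient noise especially well. We use their observation. Their oracle has a fixed noise level, whereas we also need the noise to decrease at an accelerated rate.

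### 1.3 The Class of Unbiased Compressors

A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb U(\omega)$ if, for all $a$,

$$\mathbb E[\mathcal C(a)]=a,\qquad\mathbb E\|\mathcal C(a)-a\|^2\le\omega\|a\|^2.$$

In one **round** of CuCoDL, each client sends at most one output of its compressor, one real number and one small integer. Appendix C shows that logarithmically many bits suffice for the two numbers.

### 1.4 Challenge and Contributions

*A cutting-plane method needs about $d$ gradients, and sending one accurately takes about $\omega$ rounds. Can these costs be added instead of multiplied, while keeping the accelerated term $\omega\sqrt{\kappa/n}$?*

We show that they can, and that $d$ can be replaced by $D$. The main difficulty is acceleration. Reducing the variance without momentum leads to a term $\omega\kappa/n$, while an outer acceleration loop would pay for a new set of cuts at every step. In CuCoDL, one set of cuts remains valid while the model and the control variates change many times.

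**Table 1.** Guaranteed numbers of rounds, up to logarithms. Example A is the general problem with $\omega=d-1$ and $n=\kappa=d^4$. Example B has bounded trace, $\omega=\kappa^{1/3}$ and $n=d=\kappa$.

| Algorithm | Rounds | A | B |
|---|---|---|---|
| DIANA | $(1+\omega/n)\kappa+\omega$ | $d^4$ | $\kappa$ |
| LoCoDL | $(1+\sqrt\omega+\omega/\sqrt n)\sqrt\kappa+\omega+\omega^2/n$ | $d^{5/2}$ | $\kappa^{2/3}$ |
| ADIANA | $\sqrt\kappa+\omega+\omega\sqrt{\kappa/n}$ | $d^2$ | $\kappa^{1/2}$ |
| Cutting planes | $(1+\omega)d$ | $d^2$ | $\kappa^{4/3}$ |
| **CuCoDL** | $D+\omega+\omega\min\{D,\sqrt{\kappa/n}\}$ | $d$ | $\kappa^{1/3}$ |

Unlike LoCoDL, our algorithm uses function values and random rotations known to the server. It may also discard compressor outputs (Remark 2.2), and its server does much more computation.

## 2 Proposed Algorithm CuCoDL

### 2.1 Principle: Noisy Cuts with a Margin

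**Isotropic errors.** A cut must preserve $x^\star$, so the error along the direction of $x^\star$ matters most. Rotating and rescaling the messages spreads the error over the directions, which makes this component about $\sqrt d$ times smaller than the whole. Random rotations appear in Suresh et al. (2017), and our two rescalings are those of Vargaftik et al. (2021).

**Three sequences.** The query point combines the best point $v$, a snapshot $w$ at which the gradients are approximately known, and the center $z$ of the search region. This is the coupling of Katyusha (Allen-Zhu, 2017). As in bundle methods, a step that decreases the objective enough is called *serious*, and any other step is *null*. Keeping the cuts while the best point moves is also a feature of accelerated level methods (Lan, 2015).

**Combining the two ideas.** At a null step, the exact cut contains $x^\star$ with a margin. We show that this margin grows both with the compression error and with the change in the gradient. Consequently, the cuts are tight only within a subspace of dimension $O(D)$. They cannot keep removing a constant fraction of the Gaussian mass for more than $\tilde O(D)$ steps.

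The comparison of Gaussians in this last step follows Kakade & Ng (2004). The treatment of large eigenvalues parallels the analysis of conjugate gradients for quadratics (Axelsson & Lindskog, 1986).

### 2.2 Description of CuCoDL

**Encoding a vector.** Let $W=4(1+\omega)$. To encode $a\ne0$, a client draws a uniformly random orthogonal matrix $Q$, using randomness shared with the server. It computes $u=Qa/\|a\|$ and $c=\mathcal C(u)$. It repeats this trial, with fresh $Q$ and $\mathcal C$, until

$$c\ne0\quad\text{and}\quad\langle c,u\rangle\ge\|c\|/\sqrt W.\tag{3}$$

It then sends $c$, the trial number and a scale factor. The server recovers $e=Q^\top c/\|c\|$. Depending on the scale factor sent, both parties obtain

$$\mathcal P(a)=\langle a,e\rangle e\qquad\text{or}\qquad\mathcal S(a)=\frac{\|a\|^2}{\langle a,e\rangle}\,e.$$

We set $\mathcal P(0)=\mathcal S(0)=0$.

**Centers.** Let $\nu$ be a Gaussian measure and $K$ a convex set of positive measure. A *center* of $K$ is a point $z$ such that $\nu(K\cap H)\ge\nu(K)/3$ for every closed half-space $H$ containing $z$.

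For any log-concave probability density, a closed half-space containing the mean has probability at least $1/e$ (Grünbaum's inequality; Lovász & Vempala, 2007, Lemma 5.12). Thus the mean of $\nu$ conditioned on $K$ is a center. The slack between $1/e$ and $1/3$ permits approximating this mean by sampling, as in Bertsimas & Vempala (2004).

**Parameters.** The algorithm takes integers $m\ge1$ and $B\in\{1,\dots,D\}$. Let $M=\lceil\log_2(32\kappa^2)\rceil$, and let $\Lambda$ be the smallest positive integer with $e^\Lambda\ge24000\,\kappa MD\Lambda$. Since $D\le\lceil\sqrt\kappa\rceil$, we have $\Lambda=O(\log2\kappa)$. Set

$$N=3000D\Lambda,\qquad J=\lceil W\log(8000\kappa^3B)\rceil,\qquad\alpha=\frac1{2D},\qquad\beta=\frac B{2D}.$$

**Algorithm 1: CuCoDL**

Input: a point $v=w$, and control variates $h_1,\dots,h_n$ known to the server, for instance zero. Repeat the following *cycle*.

1. The clients send $\|\nabla\phi_i(w)-h_i\|^2$. Let $E$ be the average, and set $\Gamma=\big(\|\frac1n\sum_ih_i\|^2+2E\big)/\mu$. Stop if $\Gamma=0$.
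2. Run $M$ epochs, halving $\Gamma$ after each.

An *epoch* starts with $K=\mathbb R^d$ and fixes $\nu=\mathcal N(w,\sigma^2I)$, where $\sigma^2=\Gamma/(512\mu D\Lambda)$. It performs Steps 3–6 $N$ times, but ends immediately after its $12B$-th refresh.

3. The clients send $\phi_i(w)-\phi_i(v)+\frac1{2L}\|\nabla\phi_i(w)-h_i\|^2$. If the average exceeds $\Gamma/(12B)$, **refresh**: set $w\leftarrow v$ and perform $J$ rounds of
$$h_i\leftarrow h_i+\mathcal P(\nabla\phi_i(w)-h_i).$$
4. The server picks a center $z$ of $K$ and broadcasts
$$x=\alpha z+\beta w+(1-\alpha-\beta)v.$$
The clients send $\phi_i(v)-\phi_i(x)$.
5. **Serious step.** If $F(v)-F(x)\ge\Gamma/(24D)$, set $v\leftarrow x$.
6. **Null step.** Otherwise:
   - Set $\hat h_i=h_i$ and perform $m$ rounds of $\hat h_i\leftarrow\hat h_i+\mathcal P(\nabla\phi_i(x)-\hat h_i)$.
   - In $m$ more rounds, client $i$ sends fresh copies of $\mathcal S(\nabla\phi_i(x)-\hat h_i)$. Let $S_i$ be their average.
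   - The server sets $G=\frac1n\sum_i(\hat h_i+S_i)$ and $K\leftarrow K\cap\{y:\langle G,y-z\rangle\le0\}$.

**Assumption 2.1** (class of compressors). All compressors belong to $\mathbb U(\omega)$ and are independent of the rotations. They are independent across rounds and trials. Within a trial, the compressors of different clients may be dependent.

**Remark 2.2** (discarded outputs). Encoding takes at most $W$ trials in expectation. It takes at most 14 for each of the four compressors tested with LoCoDL: rand-$k$, natural compression, their composition, and $\ell_1$-selection. For these four, charging a full round for every trial multiplies the expected complexity by only $O(\log2n)$; see Appendix B.

For a compressor that usually outputs zero, selection can increase the average message length. The cost of a round should then be measured by the longest possible message. In particular, we do not cover clients that are unavailable at random.

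## 3 Convergence and Complexity of CuCoDL

Let $w^t$ and $h_i^t$ be the values of $w$ and $h_i$ after the last refresh completed within $t$ rounds, or their initial values if there is none.

**Theorem 3.1** (linear convergence of CuCoDL). *Let Assumptions 1.1 and 2.1 hold, let $D$ be an effective dimension, and suppose that*

$$B\,m\,e^{m/W}\ \ge\ \frac{2000\,W\kappa\Lambda}{nD}.\tag{4}$$

*Then the Lyapunov function*

$$\Psi^t=F(w^t)-F^\star+\frac1{2Ln}\sum_{i=1}^n\|\nabla\phi_i(w^t)-h_i^t\|^2$$

*is nonincreasing, and for every $t\ge0$,*

$$\mathbb E[\Psi^t]\le2\kappa\,\tau^t\,\Psi^0,\qquad\text{where}\quad\tau=2^{-1/(7T)},\quad T=(2m+2)N+12BJ.\tag{5}$$

*Moreover, $w^t\to x^\star$ and $h_i^t\to\nabla\phi_i(x^\star)$ almost surely.*

We have $T=O(\Lambda(mD+WB))$, and we choose the parameters as follows.

- If $\kappa/n\le D^2$, take $B=\lceil\sqrt{\kappa/n}\rceil$ and $m=\lceil2000WB\Lambda/D\rceil$. Then (4) holds and $T=O(D\Lambda+WB\Lambda^2)$.
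- If $\kappa/n>D^2$, take $B=1$ and $m=\lceil W\log(2000\kappa\Lambda)\rceil$. Then (4) holds and $T=O(WD\Lambda^2)$.

The proof shows that each cycle divides $\mathbb E[\Psi]$ by at least $2\kappa$. A cycle contains at most $MN$ query points. This gives the following result.

**Corollary 3.2.** *With these parameters and $\epsilon\in(0,1)$, CuCoDL reaches $\mathbb E[\Psi]\le\epsilon\Psi^0$ within*

$$O\Big(\Big(D+\omega+\omega\min\big\{D,\sqrt{\kappa/n}\big\}\Big)\log^2(2\kappa)\,\log\frac{2\kappa}\epsilon\Big)\tag{6}$$

*rounds. The number of broadcast points, and the number of function and gradient evaluations per client, are $O(D\log(2\kappa)\log(2\kappa/\epsilon))$.*

Since $D\le\min\{d,\lceil\sqrt\kappa\rceil\}$, the bound (6) is at most every other bound in Table 1, up to logarithms. There are three regimes.

1. **Ill-conditioned problems with many clients.** Suppose that $1\ll\omega\le d$, $\omega\ll\sqrt n$ and $d\ll\sqrt\kappa\ll d\sqrt n$, where $\ll$ denotes a polynomial gap. Under Assumptions 1.1 and 2.1 alone, (6) is polynomially smaller than all the other bounds.
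2. **High dimension with bounded trace.** The complexity is $\tilde O(\kappa^{1/3}+\omega+\omega\sqrt{\kappa/n})$ for every $d$. This improves on ADIANA's guarantee when $1+\omega\ll\sqrt{\min\{n,\kappa\}}$.
3. **High dimension with a flat spectrum.** Here $D=\lceil\sqrt\kappa\rceil$, and we only recover ADIANA's bound, with extra logarithms.

With rand-1, every message contains $O(1)$ numbers. Both the number of rounds and the number of reals per client are then

$$\tilde O\big(d+d\sqrt{\kappa/n}\big).$$

This removes the term $\sqrt{d\kappa}$ from LoCoDL's complexity in reals, and the term $\sqrt\kappa$ from ADIANA's. Accelerated incremental methods already achieve the same expected volume per client (Lan & Zhou, 2018). Their guarantee, however, involves $\tilde O(n+\sqrt{n\kappa})$ sequential transmissions of full vectors.

Theorem 3.1 does not require independence between clients. This is consistent with the lower bound of He et al. (2023b) for dependent compressors, because our encoder is outside their class of algorithms.

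### 3.1 The Case $\mu=0$

Suppose that the functions are only convex and $L$-smooth, and that a minimizer lies within distance $R$ of $w^0$. Add $\frac\epsilon{2R^2}\|\cdot-w^0\|^2$ to each function. This raises the value of $F$ at that minimizer by at most $\epsilon/2$.

Corollary 3.2 then gives an expected objective gap of at most $\epsilon$, with $\kappa=1+LR^2/\epsilon$. The number of rounds is

$$\tilde O\Big(\min\{d,\sqrt\kappa\}+\omega+\omega\min\big\{d,\sqrt{\kappa/n}\big\}\Big),$$

where the logarithms also involve $\Psi^0/\epsilon$.

## 4 Conclusion

CuCoDL replaces the term $\sqrt\kappa$ in the best known round complexity by an effective dimension $D\le\min\{d,\lceil\sqrt\kappa\rceil\}$, while retaining accelerated variance reduction. The result is theoretical: the constants are large, and we report no experiments. We have not proved that (6) is optimal among all protocols. Extending it to partial participation and simplifying the server's computation remain open.

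# Appendix

## A Proof of Theorem 3.1

We subtract a constant so that $F^\star=0$. For the current state, write

$$E=\frac1n\sum_i\|\nabla\phi_i(w)-h_i\|^2,\qquad\Psi=F(w)+\frac E{2L}.$$

We use a standard consequence of convexity and (2):

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|\nabla F(y)-\nabla F(x)\|^2_{\mathbf L^{-1}}.\tag{7}$$

The same inequality holds for each $\phi_i$, with $LI$ in place of $\mathbf L$.

### A.1 The Encoder

**Lemma A.1.** *Each trial succeeds with probability at least $1/(4\,\mathbb E\langle c,u\rangle^2)\ge1/W$. Moreover,*

$$\|a-\mathcal P(a)\|^2\le(1-1/W)\|a\|^2.\tag{8}$$

*If the clients encode fixed vectors $a_1,\dots,a_n$ in one round, then for every $y\in\mathbb R^d$,*

$$\mathbb E\exp\Big\langle\sum_i(\mathcal S(a_i)-a_i),y\Big\rangle\le\exp\Big(\frac{W\|y\|^2}d\sum_i\|a_i\|^2\Big).\tag{9}$$

*Proof.* Let $p$ be the success probability. We have $\mathbb E\langle c,u\rangle=1$ and $\mathbb E\langle c,u\rangle^2\le\mathbb E\|c\|^2\le W/4$. On failure, $\langle c,u\rangle\le\|c\|/\sqrt W$. Splitting the expectation and applying the Cauchy–Schwarz inequality gives

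$$1\le\tfrac12+\sqrt{p\,\mathbb E\langle c,u\rangle^2},$$

which proves the first claim. By (3), $\langle a,e\rangle\ge\|a\|/\sqrt W$, and (8) follows.

For the accepted trial,

$$\mathcal S(a)-a=\|a\|\,Q^\top b,\qquad b=\frac c{\langle c,u\rangle}-u.$$

Here $b\perp u$ and $\|b\|^2\le W$.

Condition on all the vectors $u$ and $c$, over all clients and trials. This fixes the accepted trials. The matrices $Q$ remain independent, and each is uniform among the orthogonal matrices mapping $a/\|a\|$ to $u$. The errors $\mathcal S(a_i)-a_i$ are therefore conditionally independent. Each is uniform on a sphere in $a_i^\perp$, of radius at most $\sqrt W\|a_i\|$.

A coordinate of a uniform unit vector $X\in\mathbb R^k$ is symmetric, and its $2j$-th moment is

$$\frac{(2j-1)!!}{k(k+2)\cdots(k+2j-2)}\le\frac{(2j-1)!!}{k^j}.$$

Hence $\mathbb Ee^{\langle X,y\rangle}\le e^{\|y\|^2/(2k)}$. Taking $k=d-1\ge d/2$ proves (9). ∎

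### A.2 Deterministic Invariants

**Lemma A.2.** *At the start of a cycle, $\Psi\le\Gamma\le8\kappa\Psi$. Only refreshes change $\Psi$, and each decreases it by more than $\Gamma/(24B)$. Whenever Step 4 is reached,*

$$0\le\Psi-F(v)\le\frac\Gamma{12B}.\tag{10}$$

*Proof.* Let $\bar h=\frac1n\sum_ih_i$. We have

$$\|\bar h-\nabla F(w)\|^2\le E,\qquad2\mu F(w)\le\|\nabla F(w)\|^2\le2LF(w).$$

Thus $F(w)\le(\|\bar h\|^2+E)/\mu$, which gives $\Psi\le\Gamma$ at Step 1. Also $\Gamma\le(4LF(w)+4E)/\mu\le8\kappa\Psi$.

The inequality $F(v)\le F(w)$ always holds, because serious steps decrease $F(v)$ and refreshes set $w=v$.

Consider a refresh, and assume inductively that $\Psi$ has not increased during the cycle. Since $\Gamma$ has been halved at most $M-1$ times, $\Psi\le32\kappa^2\Gamma$. Strong convexity gives $\|v-w\|^2\le8\Psi/\mu$, so

$$\frac1n\sum_i\|\nabla\phi_i(v)-h_i\|^2\le2E+2L^2\|v-w\|^2\le20\kappa L\Psi.$$

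By (8), the new value of the Lyapunov function satisfies

$$\Psi^+\le F(v)+10\kappa\Psi e^{-J/W}\le F(v)+\frac\Gamma{25B}.\tag{11}$$

The average computed in Step 3 is $\Psi-F(v)$, so a refresh occurs exactly when $\Psi>F(v)+\Gamma/(12B)$. Together with (11), this proves the claimed decrease and (10). ∎

### A.3 The Margin of a Null Step

At a null step, define

$$q=\nabla F(x),\qquad\delta=\langle q,z-x^\star\rangle,\qquad V=\frac1n\sum_i\|\nabla\phi_i(x)-h_i\|^2.$$

Also define

$$x^\circ=\alpha x^\star+\beta w+(1-\alpha-\beta)v,\qquad q^\circ=\nabla F(x^\circ).$$

The vector $q^\circ$ depends only on $(v,w)$. The weights are nonnegative, since $1\le B\le D$.

**Lemma A.3.** *At a null step with $\Gamma/2<\Psi\le\Gamma$, we have $\delta\ge\Gamma/4$, $\|q^\circ\|^2\le2L\Gamma$, and*

$$\delta^2\ge\frac{\Gamma BV}{4L},\qquad\delta^2\ge\Gamma D\,\|q-q^\circ\|^2_{\mathbf L^{-1}}.\tag{12}$$

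*Proof.* Let $A=\beta\Psi+(1-\alpha-\beta)F(v)$. The step is null, so $F(x)>F(v)-\alpha\Gamma/12$. Using $\beta=\alpha B$ and (10),

$$
\begin{aligned}
F(x)-A&\ge\alpha F(v)-\frac{\alpha\Gamma}{12}-\beta\big(\Psi-F(v)\big)\\
&\ge\alpha\Big(F(v)-\frac\Gamma6\Big)\ge\alpha\Big(\Psi-\frac\Gamma4\Big)\ge\frac{\alpha\Gamma}4.
\end{aligned}\tag{13}
$$

Let $\ell(y)=F(x)+\langle q,y-x\rangle$. By convexity, $\ell(x^\star)\le0$ and $\ell(v)\le F(v)$. Applying (7) to the functions $\phi_i$, and using $\|a\|^2+\|b\|^2\ge\frac12\|a-b\|^2$, we get

$$\Psi\ge\ell(w)+\frac1{2Ln}\sum_i\Big(\|\nabla\phi_i(w)-\nabla\phi_i(x)\|^2+\|\nabla\phi_i(w)-h_i\|^2\Big)\ge\ell(w)+\frac V{4L}.$$

Since $\ell$ is affine,

$$\alpha\delta\ge\alpha\ell(z)=F(x)-\beta\ell(w)-(1-\alpha-\beta)\ell(v)\ge F(x)-A+\frac{\beta V}{4L}.$$

With (13), this gives

$$\delta\ge\frac\Gamma4+\frac{BV}{4L}.\tag{14}$$

Next, convexity gives $F(x^\circ)\le A\le\Gamma$, and hence $\|q^\circ\|^2\le2L\Gamma$. Since $x-x^\circ=\alpha(z-x^\star)$, inequality (7) with $y=x^\circ$ yields

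$$\alpha\delta\ge F(x)-A+\tfrac12\|q-q^\circ\|^2_{\mathbf L^{-1}}.$$

Thus $\delta\ge\Gamma/4+D\|q-q^\circ\|^2_{\mathbf L^{-1}}$. Applying $(a+b)^2\ge4ab$ to this inequality and to (14) proves (12). ∎

### A.4 One Epoch

**Lemma A.4.** *Condition on the history before an epoch, and suppose that $\Psi\le\Gamma$. Then $\Psi\le\Gamma/2$ at the end of the epoch, with probability at least $1-1/(4\kappa M)$.*

*Proof.* Let $w_0$ be the mean of $\nu$. Strong convexity gives $\|w_0-x^\star\|^2\le2\Gamma/\mu$.

**Step 1: the centers stay close.** Every cut retains at least $1/3$ of $\nu(K)$. If $G\ne0$, it retains at most $2/3$. Before any query, there have been at most $N-1$ cuts.

If $z\ne w_0$, the half-space $\{y:\langle y-z,z-w_0\rangle\ge0\}$ therefore has $\nu$-measure at least $3^{-N}$. Its measure is also at most $\exp(-\|z-w_0\|^2/(2\sigma^2))$. Hence

$$\|z-w_0\|^2\le2\sigma^2N\log3\le\frac{13\Gamma}\mu,\qquad\|z-x^\star\|^2\le\frac{30\Gamma}\mu.\tag{15}$$

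**Step 2: the errors are small.** At a null step, let $\xi=G-q$, and condition on the history before the messages $\mathcal S$ are generated. By (8),

$$\frac1n\sum_i\|\nabla\phi_i(x)-\hat h_i\|^2\le e^{-m/W}V.$$

Applying (9) to each of the $m$ rounds, and then (4), we obtain

$$\mathbb Ee^{\langle\xi,y\rangle}\le e^{s^2\|y\|^2/2},\qquad s^2=\frac{2We^{-m/W}V}{mnd}\le\frac{BDV}{1000\,\kappa\Lambda d}.$$

If $s=0$, then $\xi=0$. Otherwise, Chernoff's bound gives $\langle\xi,x^\star-z\rangle\le s\sqrt{2\Lambda}\,\|x^\star-z\|$, except with probability $e^{-\Lambda}$. For an independent standard Gaussian vector $Z$, we also have

$$\mathbb Ee^{\|\xi\|^2/(4s^2)}=\mathbb Ee^{\langle\xi,Z\rangle/(\sqrt2s)}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}.$$

So $\|\xi\|^2\le s^2(4\Lambda+2d\log2)\le4s^2d\Lambda$, except with probability $e^{-\Lambda}$.

Now use (15) and $D\le d$, and take a union bound over the null steps. Except with probability $2Ne^{-\Lambda}\le1/(4\kappa M)$, every null step satisfies

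$$\langle\xi,x^\star-z\rangle\le\sqrt{0.06\,\Gamma BV/L},\qquad\|\xi\|^2\le0.004\,BDV/\kappa.\tag{16}$$

Fix a realization of the epoch on which (16) holds. Suppose, for a contradiction, that it ends with $\Psi>\Gamma/2$. The rest of the argument is deterministic.

**Step 3: a subspace of small dimension.** By Lemma A.2, $\Gamma/2<\Psi\le\Gamma$ throughout the epoch, and there are fewer than $12B$ refreshes. All $N$ iterations are therefore completed.

Each serious step decreases $F(v)\in[0,\Gamma]$ by at least $\Gamma/(24D)$, so there are at most $24D$ serious steps. A null step leaves $(v,w,h_1,\dots,h_n)$ unchanged, so by (10) the next iteration has no refresh. Hence $q^\circ$ takes at most $24D+1$ values.

Let $U_1$ be spanned by the eigenvectors of $\mathbf L$ with eigenvalues larger than $\mu D^2$. Let $U$ be spanned by $U_1$ and all the values of $q^\circ$. Then $\dim U\le26D$. With $\Pi$ denoting orthogonal projection, define

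$$\mathbf S=I-(1-\kappa^{-1})\Pi_U,\qquad\pi=\mathcal N(x^\star,\sigma^2\mathbf S).$$

We have $\mathbf S\preceq I$ and

$$\mathbf S\preceq I-(1-\kappa^{-1})\Pi_{U_1}\preceq\mu D^2\mathbf L^{-1}.$$

The last inequality holds on $U_1^\perp$ by the definition of $U_1$, and on $U_1$ because $\mathbf L\preceq LI$.

**Step 4: the cuts remove little of $\pi$.** Consider a null step. Lemma A.3, the bounds (16) and the fact that $q^\circ\in U$ give

$$\|q-q^\circ\|_{\mathbf S}^2\le\frac{\mu D\delta^2}\Gamma,\qquad\|q^\circ\|_{\mathbf S}^2\le2\mu\Gamma\le\frac{32\mu\delta^2}\Gamma,\qquad\|\xi\|_{\mathbf S}^2\le\frac{\mu D\delta^2}\Gamma.$$

By the triangle inequality, $\|G\|_{\mathbf S}^2\le64\mu D\delta^2/\Gamma$, that is,

$$\sigma^2\|G\|_{\mathbf S}^2\le\frac{\delta^2}{8\Lambda}.$$

Moreover, (12) and (16) give

$$\langle G,z-x^\star\rangle=\delta-\langle\xi,x^\star-z\rangle\ge\delta/2>0.$$

In particular, $G\ne0$. The Gaussian tail bound now yields

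$$\pi\{y:\langle G,y-z\rangle>0\}\le\exp\Big(-\frac{\delta^2/4}{2\sigma^2\|G\|^2_{\mathbf S}}\Big)\le e^{-\Lambda}.$$

The final region therefore satisfies

$$\pi(K)\ge1-Ne^{-\Lambda}\ge\tfrac12,\qquad\nu(K)\le(2/3)^{N-24D}.$$

**Step 5: comparison of the two measures.** The formula for the relative entropy of Gaussians, with $\mathbf S\preceq I$ and $\log\kappa\le\Lambda$, gives

$$\mathrm{KL}(\pi\|\nu)\le\frac{\|x^\star-w_0\|^2}{2\sigma^2}+\frac{\dim U}2\log\kappa\le525D\Lambda.$$

On the other hand, the data-processing inequality for the partition $\{K,K^c\}$ gives

$$\mathrm{KL}(\pi\|\nu)\ge\pi(K)\log\frac1{\nu(K)}-\log2\ge\frac{N-24D}2\log\frac32-\log2\ge600D\Lambda.$$

This is a contradiction. ∎

### A.5 End of the Proof

Consider a cycle starting from the values $\Psi$ and $\bar\Gamma$, and condition on its past. Apply Lemma A.4 to each epoch, up to the first failure. With probability at least $1-1/(4\kappa)$, all $M$ epochs succeed. In that case,

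$$\Psi^+\le2^{-M}\bar\Gamma\le\frac{\bar\Gamma}{32\kappa^2}\le\frac\Psi{4\kappa}.$$

In all cases, $\Psi^+\le\Psi$. Hence $\mathbb E[\Psi^+]\le\Psi/(2\kappa)$.

An epoch uses at most $T$ rounds, so a cycle uses at most $1+MT\le7T\log_2(2\kappa)$. After $t$ rounds, either the algorithm has stopped with $\Psi=0$, or at least $k=\lfloor t/(7T\log_2(2\kappa))\rfloor$ cycles are complete. By monotonicity,

$$\mathbb E[\Psi^t]\le(2\kappa)^{-k}\Psi^0\le2\kappa\,2^{-t/(7T)}\Psi^0.$$

Finally, $\Psi^t$ is nonnegative and nonincreasing, and its mean tends to zero. It therefore tends to zero almost surely. Strong convexity and continuity of the gradients give the convergence of $w^t$ and $h_i^t$. ∎

## B The Number of Trials

For rand-$k$ with selected coordinates $I$, we have $\langle c,u\rangle=\frac1k\sum_{j\in I}du_j^2$. Jensen's inequality gives

$$\mathbb E[\langle c,u\rangle^2\mid u]\le d\|u\|_4^4.$$

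Natural compression multiplies the second moment of each coordinate by at most $9/8$. Composing with it therefore multiplies this bound by at most $9/8$. The case $k=d$ covers natural compression alone. For $\ell_1$-selection, Chebyshev's sum inequality gives

$$\mathbb E[\langle c,u\rangle^2\mid u]=\|u\|_1\|u\|_3^3\le d\|u\|_4^4.$$

Since $u$ is uniform on the sphere, $\mathbb E[d\|u\|_4^4]=3d/(d+2)<3$. By Lemma A.1, each trial succeeds with probability at least $2/27>1/14$. The expected maximum number of trials over the clients is thus at most

$$\sum_{j\ge0}\min\{1,n(13/14)^j\}=O(\log2n).$$

## C Finite Precision of the Scalars

Use the parameters of Corollary 3.2, for which $e^{m/W}$ is polynomially bounded in $2\kappa$. Suppose that the first value of $\Gamma$ is given. Let $\bar\Gamma$ be its value at the start of the current cycle, and let $\eta=(2nd\kappa W)^{-C}$ for a sufficiently large absolute constant $C$. The clients round their scalars as follows.

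- Scale factors are rounded to multiples of $\varrho=\eta\sqrt{\mu\bar\Gamma}$.
- In Steps 3 and 4, the clients subtract $\langle h_i,w-v\rangle$ and $\langle h_i,v-x\rangle$, respectively. They round up to multiples of $\eta\bar\Gamma$, and the server adds the subtracted terms back.
- In Step 1 of the next cycle, they round up to multiples of $\eta\mu\bar\Gamma$.

Throughout the cycle, $\Gamma\ge\bar\Gamma/(32\kappa^2)$. We check that the slack in Appendix A absorbs these errors.

**Refreshes and serious steps.** The rounding error in $\mathcal P(a)$ is orthogonal to $a-\mathcal P(a)$. Repeated refinement therefore adds at most $W\varrho^2$ to the bound on the squared residual.

By (11), a refresh still decreases $\Psi$ by more than $\Gamma/(24B)$, and it leaves the rounded test of Step 3 below its threshold. A serious step decreases $F(v)$ by more than $\Gamma/(24D+1)$, so there are still at most $24D$ of them in Lemma A.4. Because the tests are rounded up, (10) and Lemma A.3 are unchanged.

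**Null steps.** The bounds (16) hold for the error of the unrounded messages $\mathcal S$, with $V$ replaced by $\tilde V=V+L\Gamma/(100B)$. By (14),

$$\delta^2\ge0.99\,\frac{\Gamma B\tilde V}{4L}.$$

That error therefore has inner product at most $0.493\,\delta$ with $x^\star-z$, and squared norm at most $0.017\,\mu D\delta^2/\Gamma$. Rounding adds a vector of norm at most $\varrho$. Since $\delta\ge\Gamma/4$ and (15) holds, both estimates in Step 4 of the proof of Lemma A.4 remain valid. So does the lemma.

**Cycles.** We now have $\Psi^+\le\bar\Gamma^+\le8\kappa\Psi^++2\eta\bar\Gamma$. Let $P=\Psi+\bar\Gamma/(8\kappa)$. Section A.5 gives $\mathbb E[\Psi^+]\le P/(4\kappa)$, and hence

$$\mathbb E[P^+]\le\Big(\frac1{2\kappa}+2\eta\Big)P\le\frac{2P}{3\kappa}.$$

Initially $P\le2\Psi^0$, so the complexity (6) is preserved.

**Message lengths.** During a cycle, $\Psi\le\bar\Gamma$. The first bound in (15) holds in every epoch, so $v,w,z,x$ are all within $\sqrt{30\bar\Gamma/\mu}$ of $x^\star$. Also $\|\nabla\phi_i(w)-h_i\|^2\le2nL\bar\Gamma$, and the scale factor for a vector $a$ is at most $\sqrt W\|a\|$.

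By smoothness, each transmitted scalar is therefore at most a polynomial in $nd\kappa W$ times its grid step. It takes $O(\log(nd\kappa W))$ bits. The trial number has mean at most $W$, so it takes $O(\log W)$ bits in expectation.
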